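# Lipschitzian Selections in Weighted Quasi-convex Approximation: A Logarithmic Law and Two Thresholds

Claude

*Autonomous unpublished manuscript*

Near-best approximation by quasi-convex functions on a convex set $S\subset\mathbb R^n$, $\dim S\ge2$, is studied in the uniform norm with a continuous positive weight $w$. Let $\kappa=\sup w/\inf w$. For each fixed $1<\lambda<3$ and every such weight, the least Lipschitz constant of an operator with at most $\lambda$ times the best error is shown to be of order $\log(1+\kappa)$. If $\kappa=\infty$ and $\lambda<3$, no such operator is uniformly continuous on the unit ball. The number 3 is sharp. When $w=\ell^a$, where $\ell$ is affine and positive and $\log\ell$ is unbounded, Lipschitzian operators are constructed for every $\lambda>3$ if $|a|\ge1$. For $0<|a|<1$, there is no uniformly continuous retraction of the space onto the cone. Thus a weight-free Lipschitz bound stated by Ubhaya fails, and no other choice of operator restores it.

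## 1. INTRODUCTION

An approximation operator is judged by two numbers: the ratio of its error to the least possible error, and its Lipschitz constant. One may hope to reduce the second by allowing the first to exceed one. This article examines how far that exchange can be carried for the nonconvex cone of quasi-convex functions in a weighted uniform norm.

Let $w$ be a positive function on a set $S$, and put $\psi=1/w$ and $\kappa=\sup w/\inf w\in[1,\infty]$. Denote by $B$ the Banach space of real functions on $S$ with
$$\|f\|=\sup\{w(s)|f(s)|:s\in S\}<\infty .$$
Given a nonempty closed set $G\subset B$ and $\lambda\ge1$, we call $T:B\to G$ a *$\lambda$-selection* if
$$\|f-Tf\|\le\lambda\,d(f,G),\qquad f\in B.$$
Every $\lambda$-selection is a retraction, i.e., it fixes the points of $G$. Conversely, a retraction with Lipschitz constant $c$ is a $(1+c)$-selection.

For convex $S\subset\mathbb R^n$, let $K$ be the closed cone of quasi-convex functions in $B$. These satisfy $f(s)\le\max\{f(t),f(u)\}$ whenever $s\in[t,u]$; equivalently, their sublevel sets are convex. Let $L(\lambda)\in[1,\infty]$ be the infimum of the Lipschitz constants of $\lambda$-selections onto $K$.

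For $w=1$, Lipschitzian selections of best approximations were found by Ubhaya [6, 7]. In [8] he developed a duality theory for arbitrary weights, and stated that the maximal best approximation from $K$ has Lipschitz constant 2 for every weight [8, Theorem 3.3 and Example 4.1]. However, the estimate following (3.8) of that article omits factors $w(s)/w(t)$. With these restored, its argument gives $L(1)\le2\kappa$. The duality theorems of [8] are unaffected. The question remains whether another operator, possibly with $\lambda>1$, has a Lipschitz constant independent of the weight.

We show that, for $\dim S\ge2$ and *every* continuous weight,
$$\frac{3-\lambda}{2}\log\kappa\ \le\ L(\lambda)\ \le\ \frac{200\log(1+\kappa)}{\min\{\lambda-1,1\}},\qquad 1<\lambda<3. \tag{1.1}$$
The lower bound also holds for $\lambda=1$, and the upper bound for all $\lambda>1$. For $\lambda>3$, the ratio $\kappa$ no longer determines the answer. Among powers $w=\ell^a$ of a positive affine function with $\kappa=\infty$, Lipschitzian $\lambda$-selections then exist exactly when $|a|\ge1$.

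The stability of near-best approximation is surveyed in [2]. Al'brecht [1] found sharp orders of Lipschitz constants for finite-dimensional subspaces. The closest negative results known to us are those of Ryutin [5], who ruled out uniformly continuous $\lambda$-selections onto sets of generalized rational functions for $\lambda$ near 1. To our recollection the factor 3 also occurs in his work on such fractions.

In Section 2 we obtain upper and lower bounds from paths in the approximating set. In Section 3 we prove (1.1). Power weights are treated in Section 4. Section 5 contains examples, which show in particular that both nonconvexity and dimension at least two are needed for the lower bound when $\lambda>1$.

## 2. PATHS AND LIPSCHITZIAN SELECTIONS

We first allow $S$ to be any set. Call $G\subset B$ *sup-closed* if it contains the pointwise supremum of each nonempty subfamily that is bounded above by a member of $B$. The cone $K$ is sup-closed.

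Let $M\ge1$ and $0\le\gamma\le M$. We say that $G$ has property $P(M,\gamma)$ if, for all $g,k\in G$ and $r=\|g-k\|$, there is a map $p:[0,r]\to G$ with
$$p(0)=g,\quad p(r)\ge k,\quad \|p(\tau)-p(\tau')\|\le M|\tau-\tau'|,\quad p(\tau)\le\max\{g,k\}+\gamma r\psi. \tag{2.1}$$
For a cone it is enough to consider $r=1$.

The next theorem is a Lipschitzian counterpart of the criterion that a connected, locally path-connected metrizable Lawson semilattice is an absolute retract; see [3, Proposition 1].

**THEOREM 2.1** (Selections from paths). *Let $G\subset B$ be nonempty, closed and sup-closed, with property $P(M,\gamma)$. For $0<\varepsilon\le1$ and $\lambda=(1+2\gamma)(1+\varepsilon)$, there is a $\lambda$-selection onto $G$ with Lipschitz constant at most $100M/\varepsilon$.*

*Proof.* For each pair $g,k$ fix a path $p_{g,k}$ as in (2.1), and extend it to $[0,\infty)$ by its last value. Write $d(f)=d(f,G)$ and define
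$$\tau_{g,k}(f)=\frac{12}{\varepsilon}\min\Big\{\big(1+\tfrac\varepsilon2\big)d(f)-\|f-g\|,\ (1+\varepsilon)d(f)-\|f-k\|\Big\},$$
$$Tf=\sup\{p_{g,k}(\tau_{g,k}(f)):g,k\in G,\ \tau_{g,k}(f)\ge0\}.$$
Each $\tau_{g,k}$ has Lipschitz constant at most $36/\varepsilon$. We claim that
$$k\in G,\quad\|f-k\|\le(1+3\varepsilon/4)\,d(f)\quad\Longrightarrow\quad k\le Tf. \tag{2.2}$$
Indeed, choose $g\in G$ with $\|f-g\|\le(1+\varepsilon/4)d(f)$. Then $\tau_{g,k}(f)\ge3d(f)\ge\|g-k\|$, so the corresponding term of the supremum is at least $k$.

By (2.2), the supremum is over a nonempty family and $Tf\ge f-d(f)\psi$. In every term, both $g$ and $k$ are within $(1+\varepsilon)d(f)$ of $f$. Hence (2.1) gives
$$f-d(f)\psi\le Tf\le f+\lambda d(f)\psi. \tag{2.3}$$
Thus $Tf\in G$ and $T$ is a $\lambda$-selection.

Let $\delta=\|f-f'\|$. By symmetry it suffices to bound $Tf-Tf'$ from above. If $d(f')\le12\delta/\varepsilon$, then (2.3) and $1+\lambda\le7M$ give
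$$Tf-Tf'\le(1+\lambda)(\delta+d(f'))\psi\le(91M\delta/\varepsilon)\psi .$$
Suppose instead that $d(f')>12\delta/\varepsilon$. Consider a pair with $\tau=\tau_{g,k}(f)\ge0$, and put $\tau'=\tau_{g,k}(f')$. If $\tau'\ge0$, then $p_{g,k}(\tau')\le Tf'$, so
$$p_{g,k}(\tau)\le Tf'+(36M\delta/\varepsilon)\psi. \tag{2.4}$$
If $\tau'<0$, then $\tau\le36\delta/\varepsilon$, so $p_{g,k}(\tau)\le g+(36M\delta/\varepsilon)\psi$. Also
$$\|f'-g\|\le(1+\varepsilon/2)d(f')+3\delta\le(1+3\varepsilon/4)d(f').$$
Hence $g\le Tf'$ by (2.2), and (2.4) holds again. Taking the supremum over all such pairs proves the theorem. ∎

Conversely, a retraction with Lipschitz constant $c\ge1$, applied to line segments, gives $P(c,c)$. Paths therefore determine the best Lipschitz constant of a retraction onto such a set up to an absolute factor.

From now on $S\subset\mathbb R^n$ is convex. Our lower bounds use points at which the values of a moving quasi-convex function must rise one after another.

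**LEMMA 2.1.** *Let $\tau\mapsto F_\tau$ be a continuous map of $[0,1]$ into $K$, and let $c_0<\dots<c_m$. Suppose that $t_0,\dots,t_m,u_1,\dots,u_m\in S$ satisfy*

(a) *$t_i\in[t_{i-1},u_i]$ and $F_\tau(u_i)\le c_i$ for all $\tau$ and $1\le i\le m$;*

(b) *$F_0(t_0)\le c_0$ and $F_1(t_m)>c_m$.*

*Then there are $0\le\tau_0<\dots<\tau_m\le1$ such that*
$$\|F_{\tau_i}-F_{\tau_{i-1}}\|\ge w(t_{i-1})(c_i-c_{i-1}),\qquad1\le i\le m.$$

*Proof.* Quasi-convexity gives
$$F_\tau(t_i)\le\max\{F_\tau(t_{i-1}),c_i\}. \tag{2.5}$$
By forward induction $F_0(t_i)\le c_i$, and by backward induction $F_1(t_i)>c_m$, for all $i$. Let $\tau_i<1$ be the last time at which $F_\tau(t_i)\le c_i$. If $i\ge1$ and $\tau>\tau_i$, then (2.5) forces $F_\tau(t_{i-1})>c_i$. By continuity $F_\tau(t_{i-1})\ge c_i$ for all $\tau\ge\tau_i$. Hence $\tau_{i-1}<\tau_i$, and between these two times the value at $t_{i-1}$ rises by at least $c_i-c_{i-1}$. ∎

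## 3. LIPSCHITZ CONSTANTS IN WEIGHTED QUASI-CONVEX APPROXIMATION

We now prove (1.1). The lower bound needs only the subspace $C$ of continuous functions in $B$.

**THEOREM 3.1** (Lower bound for every continuous weight). *Suppose that $\dim S\ge2$, $w$ is continuous, $1\le\lambda<3$, and $T$ is a $\lambda$-selection onto $K$.*

(a) *The Lipschitz constant of $T$ on $C$ is at least $\frac12(3-\lambda)\log\kappa$.*

(b) *If $\kappa=\infty$, then $T$ is not uniformly continuous on any ball of $C$ centered at $0$.*

*Proof.* We may assume that $\kappa>1$. Fix $0<\mu<(3-\lambda)/2$, and $q\in(1,2)$ with $q<\kappa$ and $\mu\le1-(\lambda-1)q/2$. Let $m\ge1$ be any integer with $q^m<\kappa$. Choose an affine map $\Gamma:[0,1]\to S$ with $w(\Gamma(1))>q^mw(\Gamma(0))$, and put
$$W(x)=\max\{w(\Gamma(x')):0\le x'\le x\}.$$
For $0\le i\le m$, let $x_i$ be the first point with $w(\Gamma(x_i))=q^iW(0)$, and let $u_i=\Gamma(x_i)$. Then $W(x_i)=w(u_i)$. Set $c_i=-\mu\psi(u_i)$.

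For $\eta>0$ define
$$g_\eta(s)=\min\Big\{0,\ \min_{0\le x\le1}\max\Big\{-\frac1{W(x)},\ \frac{|s-\Gamma(x)|}{\eta}-\psi(u_0)\Big\}\Big\}.$$
The inner maximum has convex sublevel sets in $(s,x)$. Their projections are convex, so $g_\eta$ is quasi-convex. It is continuous, it increases as $\eta$ decreases, and $g_\eta(u_i)\le-\psi(u_i)$.

If $g_\eta(s)<0$, there is an $x$ with $|s-\Gamma(x)|<\eta\psi(u_0)$ and $|g_\eta(s)|\le\psi(\Gamma(x))$. Since $w$ is continuous and $\Gamma([0,1])$ is compact, $\|g_\eta\|\le q$ for small $\eta$. Fix such an $\eta$ and let $g=g_\eta$.

Since $\dim S\ge2$ and $\mu<1$, we can choose $t_0\in S$ off the line containing $\Gamma([0,1])$, and so near $u_0$ that $g(t_0)\le c_0$ and $w(t_0)\ge w(u_0)/q$. Successively choose $t_i$ in the open segment $(t_{i-1},u_i)$ with $w(t_i)\ge w(u_i)/q$. All these points are off the line. Hence $k=g_{\eta'}$ vanishes at $t_m$ for a sufficiently small $\eta'\le\eta$. We now have $g,k\in K\cap C$ with
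$$-q\psi\le g\le k\le0,\qquad k(u_i)\le-\psi(u_i),\qquad g(t_0)\le c_0,\qquad k(t_m)=0. \tag{3.1}$$

Put $h=k-q\psi/2$. Both $g$ and $k$ are within $q/2$ of $h$. Let $f_\tau$ move linearly from $g$ to $h$ on $[0,\frac12]$, and from $h$ to $k$ on $[\frac12,1]$. This path has Lipschitz constant at most $q$, and $\|f_\tau\|\le3$.

Each $f_\tau$ equals $(1-\theta)e+\theta h$ for some $e\in\{g,k\}$ and $\theta\in[0,1]$. Thus $f_\tau\le k-\theta q\psi/2$ and $d(f_\tau,K)\le\theta q/2$. It follows that $F_\tau=Tf_\tau$ satisfies
$$F_\tau\le k+(\lambda-1)q\psi/2,\qquad\text{and so}\qquad F_\tau(u_i)\le c_i .$$
Also $F_0=g$ and $F_1=k$. If $T$ is continuous on the path, Lemma 2.1 gives $\tau_0<\dots<\tau_m$ with
$$\|F_{\tau_i}-F_{\tau_{i-1}}\|\ge\mu(q-1)/q^2,\qquad1\le i\le m. \tag{3.2}$$
For some $i$ we have $\tau_i-\tau_{i-1}\le1/m$, and then $\|f_{\tau_i}-f_{\tau_{i-1}}\|\le q/m$. The Lipschitz constant of $T$ on $C$ is therefore at least $m\mu(q-1)/q^3$.

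If $\kappa<\infty$, take $m$ as large as possible, let $q\to1$, and then let $\mu\to(3-\lambda)/2$. This proves (a).

If $\kappa=\infty$, keep $q,\mu$ fixed and let $m\to\infty$. Then (3.2) excludes uniform continuity on the ball of radius 3. Since $f\mapsto T(bf)/b$ is a $\lambda$-selection for every $b>0$, the same holds for every radius. ∎

**COROLLARY.** *Suppose that $\dim S\ge2$, $w$ is continuous and quasi-convex, and $\log w$ is unbounded on $S\cap J$ for some line $J$. Then there is no continuous $\lambda$-selection $B\to K$ with $\lambda<3$.*

*Proof.* Take $g=-\psi$, and let $k=g$ on $S\cap J$ and $k=0$ elsewhere. Both functions are in $K$. Choosing $\Gamma$ within $J$ in the preceding proof, we obtain (3.1) for every $m$ with this one pair $g,k$. Then a single continuous path $F_\tau$ satisfies (3.2) for every $m$, contrary to its uniform continuity on $[0,1]$. ∎

**THEOREM 3.2** (Upper bound). *For every convex $S$ and every weight with $\kappa<\infty$,*
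$$L(1+\varepsilon)\le200\,\varepsilon^{-1}\log(1+\kappa),\qquad0<\varepsilon\le1.$$

*Proof.* Multiplying $w$ by a constant does not change $L$, so assume that $1\le\psi\le\kappa$. Given $g,k\in K$ with $\|g-k\|=1$, put
$$\phi(\tau)=(1+\kappa)^{1-\tau}-1,\qquad p(\tau)=\max\{g,k-\phi(\tau)\}\in K.$$
Since $k-g\le\psi$, we have $p(0)=g$, $p(1)=\max\{g,k\}$, and
$$p(\tau)(s)=\max\big\{g(s),\ k(s)-\min\{\phi(\tau),\psi(s)\}\big\}.$$
Where $\phi\le\psi(s)$, we have $|\phi'|=(1+\phi)\log(1+\kappa)\le2\psi(s)\log(1+\kappa)$. Hence $K$ has property $P(2\log(1+\kappa),0)$, and Theorem 2.1 applies. ∎

## 4. POWER WEIGHTS

By a *positive fraction* on a convex set we mean a quotient $\rho=\ell/v$ of two affine functions that are positive on that set. A positive affine function and its reciprocal are examples.

**THEOREM 4.1** (Two thresholds). *Suppose that $\dim S\ge2$ and $\rho$ is a positive fraction on $S$ with $\log\rho$ unbounded. Let $w=\rho^a$.*

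(a) *If $0<|a|<1$, there is no uniformly continuous retraction of $B$ onto $K$. In particular, $L(\lambda)=\infty$ for all $\lambda$.*

(b) *If $|a|\ge1$, then $L(\lambda)=\infty$ for $\lambda<3$, whereas*
$$L(\lambda)\le\frac{300\cdot2^{|a|}}{\min\{\lambda-3,3\}},\qquad\lambda>3.$$

The proof rests on two propositions. The first needs power behavior of the weight only along one segment.

**PROPOSITION 4.1.** *Suppose that $\dim S\ge2$, $w$ is continuous, $0<a<1$, and $m\ge1$ is an integer. Let $\rho$ be a positive fraction on a segment $[e_0,e_1]\subset S$ such that*
$$\rho(e_0)^a\le4^{-m}\rho(e_1)^a,\qquad \rho^a\le\psi\le A\rho^a\ \text{ on }[e_0,e_1].$$
*If a continuous retraction $R:B\to K$ satisfies*
$$\|Rf-Rf'\|\le c\|f-f'\|+c',\qquad f,f'\in B, \tag{4.1}$$
*for some $c,c'\ge0$, then $c\ge m/(3A(m+2)^a)$.*

*Proof.* Fix $A'>A$, write $\rho=\ell/v$, and put $\delta=\rho(e_0)/\rho(e_1)$. Choose $e_2\in S$ off the line through $e_0,e_1$. On $Q=[0,1]\times[-1,1]$ define
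$$\Pi_\eta(x,y)=\frac{(1-x)e_0/v(e_0)+xe_1/v(e_1)+\eta(1+y)e_2}{(1-x)/v(e_0)+x/v(e_1)+\eta(1+y)} .$$
For $\eta>0$ this map is injective, takes values in $S$, and carries segments onto segments. As $\eta\to0$ it converges uniformly to $\Pi_0$, and
$$\rho(\Pi_0(x,y))=\rho(e_1)\big(\delta+(1-\delta)x\big).$$
Fix a sufficiently small $\eta>0$ and identify $Q$ with its image. After multiplying $w$ by a constant, which does not change $c$, we have
$$x^a\le\psi(x,y)\le A'(x+\delta)^a\le A'(x^a+4^{-m})\quad\text{on }Q. \tag{4.2}$$

Writing $b_+=\max\{b,0\}$, define
$$g(x,y)=-(x-y)_+^a,\qquad k(x,y)=-(-y)_+^a$$
on $Q$, and let both functions vanish elsewhere. They are nonpositive, and their sublevel sets at negative levels are convex. Thus $g,k\in K$. Since $a<1$, we have $0\le k-g\le x^a$ on $Q$, so $\|g-k\|\le1$.

Put $\nu=2^{-1/a}<\frac12$ and $\beta=((m+2)(1-\nu))^{-a}$. Consider the points of $Q$
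$$t_i=\nu^i\Big(1,\frac{m-i}{m+2}\Big)\quad(0\le i\le m),\qquad u_i=\Big(0,\frac{-\nu^i}{(m+2)(1-\nu)}\Big)\quad(1\le i\le m).$$
Direct substitution gives
$$t_i=\nu t_{i-1}+(1-\nu)u_i,\qquad g(u_i)=-2^{-i}\beta,\qquad g(t_0)\le-\beta,\qquad k(t_m)=0.$$

Suppose that $c<m\beta/(3A')$. Replacing $R$ by $f\mapsto R(bf)/b$ with $b$ large divides $c'$ by $b$. We may therefore assume that
$$c+mc'<m\beta/(3A'). \tag{4.3}$$
Let $F_\tau=R((1-\tau)g+\tau k)$ and
$$c_i=-2^{-i}\beta+(c+c')A'4^{-m},\qquad0\le i\le m.$$
Since $\|F_\tau-g\|\le c+c'$, inequality (4.2) gives $F_\tau(u_i)\le c_i$. Also $F_0(t_0)\le c_0$, and (4.3) implies $c_m<0=F_1(t_m)$. By (4.2) we have $\psi(t_{i-1})\le3A'2^{-i}$. Lemma 2.1 now yields
$$c+mc'\ge\sum_{i=1}^m\|F_{\tau_i}-F_{\tau_{i-1}}\|\ge\sum_{i=1}^m w(t_{i-1})2^{-i}\beta\ge\frac{m\beta}{3A'},$$
contrary to (4.3). Finally, use $\beta\ge(m+2)^{-a}$ and let $A'\to A$. ∎

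**PROPOSITION 4.2.** *If $\psi=\rho^a$, where $a\ge1$ and $\rho=\ell/v$ is a positive fraction on $S$, then $K$ has property $P(2^a,1)$.*

*Proof.* Let $g,k\in K$ and $\|g-k\|=1$, so that $k\le g+\psi$.

*Step 1. Reduction to a finite set.* Let $\mathcal P$ consist of all real functions $p$ on $[0,1]\times S$ satisfying
$$p(0,s)=g(s),\qquad p(\tau,s)\le g(s)+\psi(s),\qquad|p(\tau,s)-p(\tau',s)|\le2^a|\tau-\tau'|\psi(s).$$
This set is compact under pointwise convergence and closed under suprema. For a finite set $F\subset S$, a point $s_0\in F$ and a number $c<k(s_0)$, we shall find $p\in\mathcal P$ with $p(1,s_0)\ge c$ and
$$p(\tau,s)\le\max\{p(\tau,t),p(\tau,u)\}\quad\text{for all }\tau\text{ and }s,t,u\in F\text{ with }s\in[t,u]. \tag{4.4}$$
These conditions are closed and become stronger as $F$ and $c$ increase. Compactness then gives, for each $s_0$, a member of $\mathcal P$ that is quasi-convex in $s$ and satisfies $p(1,s_0)\ge k(s_0)$. The supremum of these members over $s_0$ is the required path.

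*Step 2. Half-spaces containing the sublevel sets on $F$.* The set
$$E=\bigcup_{t,u\in F}\{s\in[t,u]:\max\{g(t),g(u)\}+\psi(s)\le c\}$$
is compact. We have $k\le c$ on $E$, and hence on its compact convex hull. Therefore some affine function $y$ satisfies $y\le0$ on $E$ and $y(s_0)>0$. (If $E$ is empty, take $y=1$.) Put $z=y/v$. Since $\rho$ and $z$ have the same denominator, the map $(\rho,z)$ carries segments onto segments.

For $t\in F$ and $\alpha>0$ define
$$b(t)=(c-g(t))_+^{1/a},\qquad Z(\alpha)=\max\big(\{0\}\cup\{z(t)/\rho(t):t\in F,\ b(t)\ge\alpha\}\big).$$
The function $Z$ is nonnegative and nonincreasing. We claim that, for $u\in F$,
$$\rho(u)\le\alpha\le b(u)\quad\Longrightarrow\quad z(u)\le Z(\alpha)(\rho(u)-\alpha). \tag{4.5}$$
If $Z(\alpha)=0$, this follows from the definition of $Z$. Otherwise let $t$ attain the maximum defining $Z(\alpha)$. As $z(t)>0$, we have $t\notin E$, so $\rho(t)>b(t)\ge\alpha$. The point $s\in[u,t]$ with $\rho(s)=\alpha$ belongs to $E$. The inequality $z(s)\le0$ reads
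$$(\rho(t)-\alpha)z(u)+(\alpha-\rho(u))z(t)\le0.$$
Since $z(t)/(\rho(t)-\alpha)\ge Z(\alpha)$, this proves (4.5).

If $b(u)\ge\alpha$ and $\rho(u)\ge\alpha$, we use instead $z(u)\le Z(\alpha)\rho(u)$. The two cases together give
$$u\in F,\quad b(u)\ge\alpha\quad\Longrightarrow\quad z(u)\le Z(\alpha)(2\rho(u)-\alpha). \tag{4.6}$$

*Step 3. The path.* For $\alpha>0$ and $0<\theta\le1$ put
$$H(\alpha,\theta)=\{s\in S:z(s)>\theta Z(\alpha)(2\rho(s)-\alpha)\}.$$
Multiplication by $v$ shows that the complement of this set in $S$ is convex. With $\sup\emptyset=-\infty$, the function
$$\Phi_\tau(s)=\sup\{c-\theta\alpha^a:\alpha>0,\ 0<\theta\le1,\ \theta\ge1-\tau,\ s\in H(\alpha,\theta)\}$$
therefore has convex sublevel sets. Define $p(\tau,\cdot)=\max\{g,\Phi_\tau\}$ on $F$, and $p(\tau,\cdot)=g$ off $F$. Then (4.4) holds.

If $s\in F\cap H(\alpha,1)$, then $b(s)<\alpha$ by (4.6), so $c-\alpha^a<g(s)$. Thus $p(0,\cdot)=g$. Moreover, $s_0\in H(2\rho(s_0),\theta)$ for every $\theta$. Letting $\theta\to0$ gives $p(1,s_0)\ge c$.

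*Step 4. The Lipschitz bound.* Fix $s\in H(\alpha,\theta)$, and write $\rho,z,\psi$ for the values at $s$. Given $\theta<\theta'\le1$, define $\alpha'$ by
$$\theta'\alpha'=\theta\alpha+(\theta'-\theta)2\rho.$$
Then $\alpha'$ lies between $\alpha$ and $2\rho$, and $\theta'(2\rho-\alpha')=\theta(2\rho-\alpha)$. If this common value is nonnegative, then $Z(\alpha')\le Z(\alpha)$. If it is negative, then $Z(\alpha')\ge Z(\alpha)$. In both cases $s\in H(\alpha',\theta')$. Since $a\ge1$, convexity gives
$$\theta'(\alpha')^a\le\theta\alpha^a+2^a(\theta'-\theta)\psi .$$
For $\tau'<\tau$, apply this with $\theta'=1-\tau'$ to each term of $\Phi_\tau$ not already present in $\Phi_{\tau'}$. We obtain
$$\Phi_{\tau'}\le\Phi_\tau\le\Phi_{\tau'}+2^a(\tau-\tau')\psi,$$
which gives the required bound for $p$.

*Step 5. The bound $p\le g+\psi$.* Let $s\in F\cap H(\alpha,\theta)$ and $b=b(s)$. As $g(s)\ge c-b^a$, it suffices to prove $b^a\le\theta\alpha^a+\rho^a$. This is immediate if $b\le\rho$. If $b>\rho$, then (4.5) gives
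$$\theta Z(\alpha)(2\rho-\alpha)<z\le Z(b)(\rho-b)\le0. \tag{4.7}$$
Hence $Z(\alpha)>0$ and $\alpha>2\rho$, so $s\in H(\alpha,1)$. By (4.6), $b<\alpha$, and thus $Z(b)\ge Z(\alpha)$. Now (4.7) implies $\theta(2\rho-\alpha)<\rho-b$. Therefore $b<\theta\alpha+(1-\theta)\rho$, and convexity gives $b^a\le\theta\alpha^a+(1-\theta)\rho^a$. This shows that $p\in\mathcal P$. ∎

*Proof of Theorem 4.1.* The reciprocal of a positive fraction is a positive fraction. We may therefore change notation so that $\psi=\rho^a$ with $a>0$.

(a) As in Lindenstrauss's study of nonlinear projections [4], we use the fact that a uniformly continuous map on a Banach space is Lipschitzian at large distances. Explicitly, if inputs at distance at most $\delta$ have images at distance at most 1, subdividing a segment gives (4.1) with $c=1/\delta$ and $c'=1$. Since $\log\rho$ is unbounded, Proposition 4.1 applies with $A=1$ and every $m$. It gives $c\ge m/(3(m+2)^a)$ for all $m$, which is impossible.

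(b) The first assertion follows from Theorem 3.1. The second follows from Proposition 4.2 and Theorem 2.1 with $\varepsilon=\min\{\lambda-3,3\}/3$. ∎

The endpoint $\lambda=3$ in Theorem 4.1(b) is not decided here.

## 5. EXAMPLES AND EXTENSIONS

**EXAMPLE 5.1** (Classical weights). Let $n\ge2$. Theorem 4.1 applies to $w(s)=s_1^a$ on $(0,1)^n$ and to $w(s)=(1+s_1+\dots+s_n)^a$ on $[0,\infty)^n$. In both cases $K$ is a Lipschitz retract of $B$ if and only if $a=0$ or $|a|\ge1$.

For $0<|a|<1$, Proposition 4.1 also excludes uniformly continuous retractions for $w(s)=(1+|s|)^a$ on $\mathbb R^n$, and for $w(s)=\operatorname{dist}(s,\partial S)^a$ on a bounded open convex set. Indeed, $1+|s|$ is affine on each ray from the origin, and the distance to $\partial S$ is affine on the segment from a point to a nearest boundary point.

**EXAMPLE 5.2** (Arbitrary retractions with finite $\kappa$). Given $4\le\kappa<\infty$, put
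$$m=\lfloor\log_4\kappa\rfloor,\qquad a=1/\log_2(m+2),\qquad\delta=\kappa^{-1/a}.$$
The smooth weight $w(s)=(\delta+(1-\delta)s_1)^{-a}$ on $[0,1]^2$ has ratio $\kappa$. Since $(m+2)^a=2$, Proposition 4.1 shows that every retraction onto $K$ has Lipschitz constant at least $\frac16\lfloor\log_4\kappa\rfloor$. Thus, in the worst case over weights, the logarithm in Theorem 3.2 is needed however large an error is allowed.

**EXAMPLE 5.3** (Functions on an interval). Let $S\subset\mathbb R$ and let $w$ be arbitrary. We show that $K$ has property $P(2,0)$. It follows that $L(1+\varepsilon)\le200/\varepsilon$ for $0<\varepsilon\le1$.

Let $g,k\in K$ with $\|g-k\|=1$, and suppose that $b=g(s_0)<c=k(s_0)$. The interval $\{k<c\}$ omits $s_0$. After a reflection we may assume that $k\ge c$ on $H=S\cap[s_0,\infty)$. Put $g_1=\max\{g,b\}$ and $g_2=\max\{g,c\}$ on $H$, and let both equal $g$ elsewhere. Then $g\le g_1\le g_2\le\max\{g,k\}$.

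The interval $\{g<b\}$ is either disjoint from $H$ or contained in $H$. Accordingly, $g_1=g$ or $g_1=\max\{g,b\}$ on all of $S$. Each member of the segment $[g,g_1]$ is thus a nondecreasing function of $g$, and lies in $K$.

The quasi-convex function $g_1$ attains its minimum over $H$ at $s_0$, so it is nondecreasing on $H$. Each member of $[g_1,g_2]$ is therefore the maximum of $g_1$ and a nondecreasing function equal to $-\infty$ off $H$. It too lies in $K$.

Both segments have length at most 1. Traverse each in time $\frac12$, and take the supremum of these paths over all such $s_0$, together with the constant path $g$. This gives (2.1) with $M=2$ and $\gamma=0$.

**EXAMPLE 5.4** (Convex cones). Line segments give property $P(1,0)$ for any convex set. The closed convex cones defined in [8, (3.10)], including those of convex and of sub-additive functions, are sup-closed by [8, Lemma 3.1]. By Theorem 2.1, each admits a $(1+\varepsilon)$-selection with Lipschitz constant at most $100/\varepsilon$, for every weight and every $0<\varepsilon\le1$. Among the cones of [8, Section 3], therefore, only nonconvex ones can force the Lipschitz constant to grow without bound with $\kappa$ at a fixed $\lambda>1$.
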